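# A characterization of the constraints that allow strongly group-strategyproof approval-based voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis, LeGrand, Markakis, and Pountourakis proved that unanimity and strong group-strategyproofness are incompatible when approval ballots are used to elect exactly $k$ out of $m$ alternatives, for $1\le k\le m-2$. Without the size constraint, a dictatorship satisfies both. We ask which constraints cause the impossibility. Let $F$ be an arbitrary family of feasible committees, let ballots be unrestricted, and let agents evaluate committees by Hamming distance. For every electorate of at least eight agents, we prove that a unanimous and strongly group-strategyproof rule exists in exactly two cases. Either every ballot has a unique nearest member of $F$, as happens for perfect codes, or $F$ is a *twin star*, an explicitly described family that consists of at most two committees and some of their neighbors. The rule can be anonymous exactly in the second case. In the same model, this gives exact existence criteria for committees with size bounds, for participatory budgeting with unequal costs, and for finite approximation in classification and in facility location on hypercubes.

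## 1 Introduction

In an approval election, each agent names the alternatives she supports, and a voting rule selects a committee. Usually, not every committee may be selected. Its size may be fixed or bounded, its members may have costs that must fit a budget, or it may have to encode a classifier from a given concept class.

We are interested in how such constraints affect manipulation by coalitions. A rule is *strongly group-strategyproof* (strongly GSP) if no coalition can misreport so that one of its members gains and none loses. Caragiannis et al. [2024] showed that no unanimous rule for committees of fixed size $k\in\{1,\dots,m-2\}$ is strongly GSP. They derived impossibility results for participatory budgeting, classification, and facility location, each time by embedding the fixed-size constraint. They also observed that the impossibility disappears when all outcomes are allowed, since a dictatorship is then strongly GSP.

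This leads to the question that we study: *which families of feasible committees admit a unanimous and strongly GSP rule?* The answer is not monotone in the family. With 23 alternatives, a dictator can choose among all committees, or among the 4096 codewords of the binary Golay code. By our result, with at least eight agents, deleting a single committee from either family makes the requirements incompatible.

### 1.1 Our Results

We answer the question for all families and all $n\ge 8$, with unrestricted ballots and Hamming preferences (Theorem 2 in Section 3). Only two kinds of families work.

- In a *Chebyshev family*, each ballot has a unique nearest feasible committee. A dictator is then never indifferent at the top, so she has no favor to offer for free.
- A *twin star* has one or two central committees, together with certain committees that differ from a center in a single alternative. The agents choose a center by a veto rule and may amend it by unanimous consent.

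Anonymous rules exist exactly for twin stars. The theorem also determines all possible ranges of strongly GSP rules, unanimous or not. For $n\ge8$ and $m\ge2$, the largest range of an anonymous strongly GSP rule has exactly $2m$ committees.

The proof does not use the Gibbard–Satterthwaite theorem. We analyze a rule on the two-dimensional faces of the hypercube, assemble this information into a potential function, and recover the family from the shape of the potential. Section 4 gives the implications.

### 1.2 Further Related Work

The closest work is that of Caragiannis et al. [2024], which answers a question of Caragiannis, Kalaitzis, and Markakis [2010]. We reuse their observation that unanimity and strong group-strategyproofness imply Pareto-efficiency. Manjunath [2012] and Barberà, Berga, and Moreno [2012] characterize strongly GSP rules with two outcomes. Their veto rules are the first stage of our rule for twin stars, and Lemma 4(c) is an instance of their results.

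Barberà, Massó, and Neme [2005] characterize strategyproof committee rules under arbitrary constraints, for domains of additive or separable preferences that are much richer than ours. Dokow and Falik [2012] study individual manipulation under Hamming preferences, with arbitrary constraints that apply to the ballots too. Botan, Novaro, and Endriss [2016] study group manipulation under Hamming preferences, focusing on neutral rules that decide issues independently. We assume neither neutrality nor independence.

## 2 Definitions

Let $N$ be a set of $n$ agents and $A$ a set of $m$ alternatives. Ballots and committees are vertices of the hypercube $Q=2^A$, with distance $d(u,v)=|u\triangle v|$. We write $v+e$ for $v\triangle\{e\}$.

A *face* is obtained by fixing some coordinates. A *square* is a face of dimension two. The *span* of a set of vertices is the smallest face containing it, and $[u,v]$ is the span of $\{u,v\}$. A vertex is a *local minimum* of a function in a face if none of its neighbors in that face has a smaller value.

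Fix a nonempty family $F\subseteq Q$. A *rule* is a map $f:Q^n\to F$. An agent with true ballot $v$ has cost $d(v,z)$ for outcome $z$.

**Definition 1.** A rule $f$ is *strongly GSP* if there are no profile $P$, coalition $S$, and ballots $P'_S$ such that $d(P_i,f(P'_S,P_{-S}))\le d(P_i,f(P))$ for all $i\in S$, with at least one strict inequality. It is *unanimous* if $f(z,\dots,z)=z$ for all $z\in F$. It is *anonymous* if it is invariant under permutations of the agents.

A strongly GSP rule is always unanimous with respect to its own range, because the grand coalition can obtain any outcome in the range.

**Definition 2.** $F$ is a *Chebyshev family* if every vertex of $Q$ has a unique nearest member of $F$.

The name is borrowed from approximation theory. Faces, perfect codes, and products of Chebyshev families are examples.

**Definition 3.** For $c\in Q$ and $L\subseteq A$, let $\mathrm{St}(c,L)=\{c\}\cup\{c+e:e\in L\}$. The family $F$ is a *twin star* if it has one of the following forms:

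1. $F=\mathrm{St}(c,L)$;
2. $F=\mathrm{St}(c,L)\cup\{x\}$, where $d(c,x)\ge3$ is odd;
3. $F=\mathrm{St}(c,L)\cup\mathrm{St}(x,M)$, where $d(c,x)\ge2$ is even and $L\subseteq M\setminus(c\triangle x)$.

A twin star has at most two members whose size has the parity of $|c|$. If it has at least three members, two of them are adjacent. For $m\ge2$ it has at most $2m$ members, and form 3 with $d(c,x)=2$ attains this bound.

## 3 Our Characterization

We first present the rules that do exist.

**Lemma 1.** *For every $n$, each Chebyshev family admits a unanimous and strongly GSP rule. Each twin star admits one that is also anonymous.*

*Proof.* For a Chebyshev family, select the member nearest to the ballot of agent 1. Any change of outcome requires her participation and hurts her.

For a twin star, regard $\{x\}$ in form 2 as $\mathrm{St}(x,\emptyset)$. Choose the center $x$ if it exists and nobody strictly prefers $c$ to $x$. Otherwise choose $c$. Output the first member of the chosen star, in a fixed order, that everybody strictly prefers to its center. If there is none, output the center. This rule is anonymous and unanimous.

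Consider a deviation within a star. If the truthful outcome is not the center, it is optimal in that star for everybody. If it is the center, moving to another member requires the participation of an agent who loses.

A move from the star of $c$ to that of $x$ requires an agent who strictly prefers $c$ to $x$. She loses, since in form 3 her margin is at least 2.

Finally, consider a move from the star of $x$ to that of $c$. Everybody weakly prefers $x$ to $c$, and strictly so in form 2. Hence somebody can gain only in form 3, by a move from $x$ to some $c+e$. As $e\in M$ and the truthful outcome is $x$, some agent agrees with $x$, and so with $c$, on $e$. The move requires her participation, and she loses. ∎

Our main result says that there are no other families.

**Theorem 2.** *Let $n\ge8$ and $\emptyset\ne F\subseteq Q$.*

1. *A unanimous and strongly GSP rule $f:Q^n\to F$ exists if and only if $F$ is a Chebyshev family or a twin star.*
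2. *An anonymous such rule exists if and only if $F$ is a twin star.*

The rest of this section proves necessity. Fix a unanimous and strongly GSP rule $f$. Merging agents into blocks that report a common ballot preserves both properties, so we can work with four agents.

Here is an outline. We direct an edge of $Q$ towards an endpoint if any single agent can impose that endpoint on the others. The remaining edges are called *walls*. The directions turn out to come from a potential function. If there are no walls, we find a committee that every agent can enforce, and deduce that $F$ is a twin star. If there are walls and the potential has a saddle, $F$ is a twin star with at most four members. In the remaining case, $F$ is a Chebyshev family.

### 3.1 Localizing the rule

Let $D(v)=\min_{z\in F}d(v,z)$ and $\kappa(v,q)=d(v,q)+D(q)$. The values of $D$ at adjacent vertices differ by at most one. Let $g(P)$ be the projection of $f(P)$ onto the span of the ballots in $P$. That is, we reset every coordinate on which all ballots agree to their common value.

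**Lemma 3.**

(a) *$f$ is Pareto-efficient, $f(P)$ is a member of $F$ nearest to $g(P)$, and $d(P_i,f(P))=\kappa(P_i,g(P))$ for all $i$.*

(b) *With respect to the costs $\kappa$, the map $g$ is strongly GSP, and no vertex of $Q$ Pareto-dominates $g(P)$.*

(c) *$g(P)$ is a local minimum of $D$ in the span of $P$.*

(d) *(Monotonicity.) If $g(P)=q$, each $P'_i$ lies in $[P_i,q]$, and some $P'_i$ equals $q$, then $g(P')=q$.*

*Proof.* If $z\in F$ dominated $f(P)$, everybody could report $z$. So $f$ is Pareto-efficient. For $q=g(P)$ we have $d(P_i,f(P))=d(P_i,q)+d(q,f(P))$, so a member of $F$ closer to $q$ would dominate $f(P)$. This gives (a).

A member of $F$ nearest to a vertex $q'$ costs any ballot $v$ at most $\kappa(v,q')$. Together with (a), this gives (b). A neighbor of $q$ in the span with smaller $D$ would dominate $q$, which gives (c).

For (d), note that by (c) the ballot $q$ strictly prefers $q$ to every other vertex in the span of $P$. First move an agent $i$ with $P'_i=q$ to $q$. The outcome stays $q$, since she could move back. Now move the other agents one at a time. Suppose that moving agent $k$ changes the outcome to $q'\ne q$. Strategyproofness gives $\kappa(P_k,q)\le\kappa(P_k,q')$, and hence $\kappa(P'_k,q)\le\kappa(P'_k,q')$. So $k$ can move back at no loss and help $i$, a contradiction. ∎

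Unless we mention $f$, outcomes and costs now refer to $g$ and $\kappa$. For a profile containing a ballot $z\in F$, we have $f(P)=z$ if and only if $g(P)=z$.

Superscripts indicate who reports a ballot. Thus $(u^S,v)$ is the profile in which $S$ reports $u$ and everybody else reports $v$. We say that $S$ *wins for $u$ against $v$* if $g(u^S,v)=u$. Supersets of $S$ then win too. We write $u\triangleright v$ if every single agent wins for $u$ against $v$. Monotonicity has the following consequence.

> **Exclusion.** If $S$ wins for $u$ against $v\ne u$, and $u\in[P_i,v]$ for all $i\in S$, then $g(P)\ne v$.

An edge is *flat* if $D$ has the same value at its endpoints. If $uv$ is an edge with $D(u)<D(v)$, then $u\triangleright v$ by Lemma 3(c).

### 3.2 The rule on a square

The next two lemmas hold for any merging of the agents into four nonempty blocks. Up to symmetry and an additive constant, the values of $D$ around a square are
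$$(0,1,2,1),\quad(0,0,1,1),\quad(0,1,1,1),\quad(0,1,0,1),\quad(0,0,0,1),\quad(0,0,0,0).$$

**Lemma 4.** *Let $x,y,z,w$ be a square, in cyclic order.*

(a) *For values $(0,0,1,1)$, a coalition wins for $x$ against $y$ if and only if it wins for $w$ against $z$.*

(b) *For values $(0,1,1,1)$, the same coalitions win for $x$ against $z$, for $y$ against $z$, and for $w$ against $z$.*

(c) *For values $(0,1,0,1)$, either $x\triangleright z$ or $z\triangleright x$.*

*Proof.* Let $\emptyset\ne S\ne N$.

(a) Suppose $g(x^S,y)=y$. The outcome at $(w^S,y)$ is $x$ or $y$, and monotonicity rules out $x$. At $(w^S,z)$, the agents at $z$ can therefore obtain cost $D(z)$, so the outcome is $z$. The other direction is symmetric.

(b) The outcome at $(x^S,z)$ is $x$ or $z$. If it is $z$, then $g(y^S,z)=z$ by monotonicity. If it is $x$, the agents at $y$ can obtain cost $D(y)$, so $g(y^S,z)=y$. The same holds for $w$.

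(c) For distinct agents $k,l$, consider $(x^k,z^l,w,w)$. If the outcome is $x$, the three agents other than $k$ must be unable to obtain $z$, so $k$ wins for $x$ against $z$. Otherwise $l$ wins for $z$ against $x$. By exclusion, exactly one of these two statements holds. Suppose that some $k$ wins for $x$. Then no $l\ne k$ wins for $z$. Pairing any agent with such an $l$ shows that she wins for $x$. The other case is symmetric. ∎

Call a vertex of a square *low* if it minimizes $D$ on that square.

**Lemma 5.** *In a square with at least three low vertices, one of the following holds.*

(A) *There are opposite low vertices $x,z$ such that $x\triangleright v$ for the three other vertices $v$, and every pair of agents wins for $z$ against both its neighbors.*

(B) *Exactly three vertices are low, and every pair of agents wins for the middle one against both its neighbors.*

(C) *All vertices are low. There is an agent, the* leader, *such that every pair containing her wins on every edge in both directions. She also wins alone on some edge in some direction.*

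*Proof.* We label the square $x,y,z,w$ cyclically, with $x,y,z$ low. Call it *full* if $w$ is low too. Otherwise, $w$ is the outcome only if everybody reports it. All ballots below lie in the square.

A coalition *forces* a low vertex if it wins for it against the opposite vertex, which must be low as well. Reporting that vertex then secures it against all ballots, since any other low outcome is better for agents at the opposite vertex. In particular, disjoint coalitions cannot force different vertices.

*Step 1. Suppose that agent $a$ forces $x$ and, if the square is full, that another agent $b$ also forces $x$. Then (A) holds.*

If the square is not full, let $b$ be any other agent. Let $k,l$ be the remaining two. Fix $a$ at $w$ and $b$ at $y$. By the forcing assumptions, the outcome is $x$ or $z$. Both $a$ and $b$ are indifferent between these.

Put $l$ at $z$. If $k$ is at $y$ or $w$, efficiency gives the outcome $z$. By monotonicity, $\{a,l\}$ wins for $z$ against $y$, and $\{b,l\}$ wins for $z$ against $w$.

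If $k$ is at $x$, the outcome is $x$, since otherwise $a$ could help $k$. Hence $a,b,l$ cannot obtain $z$, so $g(x^k,z)\ne z$. This outcome is not $y$ or $w$ by exclusion. So $k$ forces $x$. Permuting the roles shows that everybody forces $x$, and then that every pair wins for $z$ against $y$ and $w$. Monotonicity gives $x\triangleright y$ and $x\triangleright w$.

*Step 2.* Call an agent *powerful* if she forces a vertex, or if the square is full and she wins alone on two parallel edges in the same direction. *If $a$ wins alone for $x$ against $y$, then for each $k\ne a$, either $a$ or $k$ is powerful.*

At $(x^a,z^k,y,y)$, the outcome $y$ is excluded and $w$ is dominated by $y$. If the outcome is $x$, the agents other than $a$ cannot obtain $z$. So $g(x^a,z)\in\{x,w\}$. Thus $a$ forces $x$ or, by monotonicity, wins for $w$ against $z$. If the outcome is $z$, then $k$ wins for $z$ against $y$, and the symmetric argument applies.

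*Step 3. The square is not full.*

If some agent wins alone for $x$ or $z$ against $y$, Steps 1 and 2 give (A). Suppose that nobody does, and that (B) fails. By symmetry, some pair $\{a,b\}$ wins for $x$ against $y$. At $(w^a,w^b,y^k,z^l)$, the outcome $y$ is excluded and $x$ is dominated. So the outcome is $z$, and $\{a,b,l\}$ wins for $z$ against $y$.

Neither $g(x^k,z)$ nor $g(z^l,x)$ can now be $y$. As nobody wins alone against $y$, we get $g(x^k,z)=z$ and $g(z^l,x)=x$. The outcome at $(w^a,w^b,x^k,z^l)$ is $x$ or $z$. In either case, $a$ and $b$ can reverse it together with the losing agent, a contradiction.

*Step 4. The square is full.*

Call an agent *strong* if she wins alone on some edge in some direction. Consider a profile with four distinct ballots, and say that the outcome is $x$, reported by $a$. The other agents cannot obtain $z$, so $g(x^a,z)\ne z$. By monotonicity, $a$ is strong.

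If $a$ is the only strong agent, her ballot is the outcome at all such profiles. Moving the agent at $y$ to $x$ and the agent at $z$ to $w$, over all labelings, gives (C).

If there are two strong agents, Step 2 gives two powerful agents $a,b$. Suppose that $a$ wins for $x$ against $y$ and for $w$ against $z$. For any $k\neq a$, at $(x^a,y^k,z,z)$ both $y$ and $z$ are excluded, and $w$ is dominated by $y$. So $\{a,k\}$ forces $x$ and, symmetrically, $w$.

Thus a powerful agent forces some vertex with any partner, and forces two vertices if she is of the parallel kind. Giving $a$ and $b$ disjoint partners shows that neither is of that kind. So both force the same vertex, and Step 1 applies. ∎

From now on, fix a partition of the original agents into blocks $B_1,\dots,B_4$ whose sizes differ by at most one. **The word "agent" now refers to one of these blocks.** Since $n\ge8$, each block has at least two members.

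**Lemma 6.** *For this merging, "every pair of agents" can be replaced by "every agent" in (A) and (B).*

*Proof.* Split $B_1$ into nonempty sets $B',B''$, and apply Lemma 5 to the second merging $(B',B'',B_2,B_3\cup B_4)$.

If the first merging satisfies (A), both $B_2$ and $B_3\cup B_4$ force $x$. So the second satisfies neither (B) nor (C), and satisfies (A) with the same $x$. If the first satisfies (B), then $B_2$ does not win against the middle vertex, so the second satisfies (B).

In both cases, the conclusion for the pair $\{B',B''\}$ is the desired statement for $B_1$. The other blocks are treated in the same way. ∎

Direct an edge $uv$ towards $u$ if $u\triangleright v$. An edge that receives no direction is a *wall*. Walls are flat.

On every wall $uv$, some agent is *weak*, meaning that she wins alone in neither direction. Indeed, some $i$ does not win for $u$, and some $i'$ does not win for $v$. If neither were weak, they would be distinct and would win for opposite endpoints, contradicting exclusion.

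**Lemma 7.** *There is a function $H:Q\to\mathbb Z$ that decreases by one along directed edges and is constant along walls. Call a square a* saddle *if $H$ has values $(h,h+1,h,h+1)$ around it. Then:*

(a) *On a square containing a wall, $H-D$ is constant, and Lemma 4(a), Lemma 4(b), or case (C) applies. In particular, no square has $H$-values $(h,h,h,h+1)$.*

(b) *The two $H$-minima of a saddle can be named $p,q$ so that $p\triangleright q$ and $D(q)\le D(p)\le D(q)+1$.*

(c) *Two flat edges at a vertex are both directed towards it, both directed away from it, or both walls.*

(d) *$g(P)$ is a local minimum of $H$ in the span of $P$.*

*Proof.* By Lemmas 4–6, the prescribed increments sum to zero around each square. Specifically, (A) gives a saddle, (B) gives values $(h,h+1,h+2,h+1)$, and (C) gives four walls. Squares generate all cycles of $Q$, so $H$ exists.

Parts (a) and (c) are read off the same lemmas. Saddles arise only from Lemma 4(c), from (A), and from Lemma 4(b) with both flat edges directed towards $z$. In the last case $z\triangleright x$, so (b) follows.

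For (d), if $q'\triangleright q$ are adjacent vertices of the span, some ballot $P_i$ has $q'\in[P_i,q]$. This excludes $q$. ∎

### 3.3 The case without walls

In this subsection, assume that there are no walls.

**Lemma 8.** *If some three agents win for $c$ against $v\ne c$, then $c\triangleright v$.*

*Proof.* We use induction on $d(c,v)$. By monotonicity and induction, $c\triangleright u$ for every intermediate vertex $u\in[c,v]\setminus\{c,v\}$.

Suppose that $g(c^k,v)\ne c$ for some $k$. By exclusion this outcome is $v$, so three agents also win for $v$ against $c$. Hence $v\triangleright u$ for all intermediate $u$, while neither $c\triangleright v$ nor $v\triangleright c$. Since there are no walls, $d(c,v)\ge2$.

At $(c^k,u)$, the agents at $u$ get $c$ and could obtain $v$. So $\kappa(u,c)\le\kappa(u,v)$, and equality holds by symmetry. Thus $d(u,c)-d(u,v)$ is constant over the intermediate vertices, which forces $d(c,v)=2$. Now $[c,v]$ is a saddle that violates Lemma 7(b). ∎

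**Lemma 9.** *There is $c\in F$ such that $f(P)=c$ whenever some agent reports $c$.*

*Proof.* We show by induction on dimension that each face $\Phi$ has a vertex $c$ with $c\triangleright v$ for all other $v\in\Phi$. Split $\Phi$ into opposite faces $\Phi_0,\Phi_1$, with such vertices $c_0,c_1$. Let $\bar c_0,\bar c_1$ be their antipodes in $\Phi$.

By symmetry, assume that $g(c_0,c_1,\bar c_0,\bar c_1)\in\Phi_0$. By exclusion, this outcome is $c_0$. Since $[\bar c_0,c_0]=\Phi$, monotonicity gives $g(c_0,c_0,v,c_0)=c_0$ for all $v\in\Phi$. Lemma 8 completes the induction.

For $\Phi=Q$, the vertex $c$ is a local minimum of $D$, so $c\in F$. The ballot $c$ excludes all other outcomes. ∎

**Lemma 10.** *If there are no walls, $F$ is a twin star.*

*Proof.* In this proof, outcomes refer to $f$. Translate the cube so that $c=\emptyset$. The *gain* of ballot $v$ from $z$ is
$$\gamma_v(z)=d(v,\emptyset)-d(v,z)=2|v\cap z|-|z|.$$
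By Lemma 9 and strategyproofness, every agent always has nonnegative gain.

If all members of $F$ have size at most one, we are done. If $F$ has a nonempty member of even size, let $x$ be a smallest one and set $s=0$. Otherwise, let $x$ be a smallest member of size at least three and set $s=1$. In the latter case, no neighbor of $x$ is in $F$.

*Step 1. If $\gamma_v(x)\ge0$, then $f(x,v,v,v)=x$.*

By Lemma 8 and monotonicity, it suffices to find a profile $(v,u,u',x)$ with outcome $x$.

If $s=0$, let $u,u'$ be complementary halves of $x$. Then $\gamma_u(z)+\gamma_{u'}(z)=-2|z\setminus x|$. So the outcome $z$ is a subset of $x$ with $\gamma_u(z)=0$. It has even size, and hence is $\emptyset$ or $x$.

If $s=1$, let $u,u'$ have equal sizes, union $x$, and intersection $\{a\}$. A nonempty outcome $z$ has odd size, so
$$2\le\gamma_u(z)+\gamma_{u'}(z)=2|z\cap\{a\}|-2|z\setminus x|.$$
Hence the outcome is $\emptyset$, $\{a\}$, or $x$.

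In both cases, $x$ Pareto-dominates the other possibilities.

*Step 2.* Call $z\in F$ *far* if $|z|\ge2$ and $d(x,z)\ge2$. *There are no far committees.*

For $r\in\{s,s-2\}$, let the ballot $b(z,r)$ consist of $z\setminus x$ and $(|x|+r)/2$ elements of $x$, taken from $z$ as far as possible. Then
$$\gamma_{b(z,r)}(x)=r,\qquad \gamma_{b(z,r)}(z)=\min\{|z|,\,d(x,z)+r\}.\tag{1}$$

Call a ballot $v\supseteq x$ *safe* if $\gamma_v(z)<|x|$ for all far $z$. The ballot $x$ is safe. We will show that a safe ballot has negative gain from every far committee. Adding an alternative to a ballot raises gains by at most $2\le|x|$, so it preserves safety. It follows that the ballot $A$ has negative gain from every far committee. Since $\gamma_A(z)=|z|$, there are none.

So let $v$ be safe. First, no profile in which agent 1 reports $v$ has a far outcome $z$. To see this, let the other agents have ballot $b(z,s)$. Agent 1 can obtain $x$ by Step 1, so her gain is at least $|x|$. By safety, the outcome is within distance one of $x$. The other agents thus gain at most $s+1$. By (1) they would gain at least $s+2$ from $z$, so they must be unable to obtain it.

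Now suppose that $\gamma_v(z)\ge0$ for a far $z$. Let $u=b(z,s-2)$. Then $\gamma_u(z)\ge0$, and $u$ has negative gain from every member of $F$ within distance one of $x$. Define
$$u'=\begin{cases}z\setminus v&\text{if }\gamma_v(z)=0,\\ z\setminus u&\text{if }\gamma_v(z)>0=\gamma_u(z),\\ z&\text{otherwise.}\end{cases}$$
The outcome at $(v,u,u',z)$ is neither far nor within distance one of $x$. So it is $\emptyset$ or a singleton approved by all four agents. The empty set is dominated by $z$. In the first two cases there is no common singleton, and in the third it is dominated by $z$ too. This contradiction proves the claim about $v$.

*Step 3.* If $s=1$, Step 2 shows that $F$ has form 2. Let $s=0$, so that $x$ is the only nonempty member of even size. To obtain form 3, we show that if $\{e\}\in F$ is not adjacent to $x$, then $e\notin x$ and $x+e\in F$.

Let $v=x\cup\{e\}$. At $(v,\{e\},\{e\},\{e\})$, nonnegative gains and efficiency leave only the outcome $\{e\}$. Now give the last three agents the ballot $b(\{e\},0)$. They can obtain gain one, so the outcome is not $x$. Agent 1 can obtain $x$, so the outcome is a neighbor of $x$ from which $v$ gains at least $|x|$. This is possible only if $e\notin x$ and the outcome is $x+e$. ∎

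### 3.4 The case with walls and saddles

Color each vertex $v$ by the parity of $H(v)+|v|$. The walls are exactly the edges whose endpoints have different colors. A saddle $K$ has a *junction in direction $e$* if the four edges joining $K$ to the parallel square $K+e$ are walls.

**Lemma 11.** *No three-dimensional face has a vertex $o$ such that all three squares at $o$ are saddles with $o$ as an $H$-maximum.*

*Proof.* Let $x_1,x_2,x_3$ be the neighbors of $o$, normalized to $H=0$, and let $x_4$ be its antipode. By Lemma 7(d), a profile spanning the face has one of these four outcomes.

If $H(x_4)=2$, then $x_4$ is not a possible outcome. If $H(x_4)=1$, Lemma 7(a) gives $D(x_4)=D(x_i)+1$ for $i\le3$. If $H(x_4)=0$, the four vertices play symmetric roles, and we relabel them so that $D(x_4)$ is largest. Thus, whenever $x_4$ is possible, it has the largest value of $D$ among the four.

At a profile whose set of ballots is $\{x_1,x_2,x_3\}$, the vertex $x_4$ is therefore impossible or dominated. By exclusion and Lemma 7(b), the relation $\triangleright$ orders $x_1,x_2,x_3$ linearly, say $x_1\triangleright x_2\triangleright x_3$, and all these profiles have outcome $x_1$. Also, $D(x_3)\le D(x_1)\le D(x_2)+1$.

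Let $u$ be the antipode of $x_2$, and consider $(u,x_2,x_3,x_3)$. The outcome $x_3$ is excluded, while $x_1$ and, if possible, $x_4$ are dominated by $x_3$. So the outcome is $x_2$, which costs the first agent $3+D(x_2)$. By reporting $x_1$, she pays only $1+D(x_1)$, a contradiction. ∎

**Lemma 12.** *If $K$ is a saddle and the three-dimensional face $K\cup(K+e)$ contains a wall, then $K$ has a junction in direction $e$.*

*Proof.* Let $p,q$ be the vertices of $K$ with $H=0$ and $u,w$ those with $H=1$. Write $v'=v+e$. By the coloring, some edge $vv'$ is a wall. By the last sentence of Lemma 7(a), if $pp'$ or $qq'$ is a wall, so are both $uu'$ and $ww'$.

Suppose there is no junction. By symmetry, $ww'$ is a wall and $qq'$ is not. So $H(w')=H(q')=1$.

If $uu'$ is not a wall, neither is $pp'$. Then $H(p')=1$, and Lemma 7(a) gives $H(u')=0$. The vertex $u$ now contradicts Lemma 11. So $uu'$ is a wall. By Lemma 7(a), $H-D$ is constant on the whole face, and we may compute costs with $H$ in place of $D$.

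We have $H(p')\in\{0,1\}$. If $H(p')=1$, the square $K+e$ is in case (C). Let $j$ be an agent other than its leader, and assume $p\triangleright q$ by symmetry. If $H(p')=0$, let $j$ be weak on $w'q'$. In both cases $g((p')^j,q')=q'$, by monotonicity in the first and by Lemma 4(b) in the second.

Suppose $p\triangleright q$. The outcome at $(p^j,q')$ is a local minimum other than $q$, so it lies in $\{p,p',u',w'\}$. It costs the ballot $p'$ at most 2, whereas $q'$ costs 3. So $j$ can manipulate from $p'$.

Suppose $q\triangleright p$, so that $H(p')=0$. The outcome at $(q^j,p')$ lies in $\{p,q,p'\}$, and $p$ is excluded. If it were $q$, then $j$ would win for $q$ against $w'$. By Lemma 4(b), she would win for $q'$ against $w'$, although she is weak. So it is $p'$. At $(q^j,p)$, the agents at $p$ pay 2 and can pay 1 by reporting $p'$, a contradiction. ∎

**Lemma 13.** *No saddle has junctions in two directions.*

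*Proof.* Suppose that $K$ does, and let $p\triangleright q$ be its $H$-minima. Write the vertices of the resulting four-dimensional face as $(v,\sigma)$, with $v\in K$ and $\sigma\in\{0,1\}^2$. By Lemmas 7(a) and 12, $H-D$ is constant on this face, and
$$H(v,\sigma)=H(v,00)+\eta(\sigma),$$
where $\eta(00)=\eta(01)=\eta(10)=0$ and $\eta(11)\in\{-1,0\}$. By Lemma 4(a), the winning coalitions on the wall between $(v,00)$ and $(v,10)$ do not depend on $v$.

If $\eta(11)=-1$, put an agent who is weak on these walls at $(p,11)$, and everybody else at $(q,00)$.

If $\eta(11)=0$, the four squares with $v$ fixed have a common leader. Put her and one other agent at $(q,00)$. Put the remaining agents at $(p,11)$ and $(q,11)$.

In both cases the outcome is a local minimum $(v,\sigma)$, so $v\in\{p,q\}$. Suppose $\sigma\neq00$. In the first case, $\sigma=11$, and the weak agent wins for $(v,11)$ against $(v,00)$ by monotonicity, contradicting Lemma 4(b). In the second case, the leader and her partner lose on an edge, contradicting (C). So $\sigma=00$. But $(q,00)$ is excluded since $p\triangleright q$, and $(p,00)$ is Pareto-dominated by $(q,11)$. ∎

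**Lemma 14.** *Every face that contains a saddle and a wall contains a saddle with a junction inside that face.*

*Proof.* Let $\Psi$ be a minimal face containing a saddle and a wall. By Lemma 12, it suffices to rule out $\dim\Psi\ge4$.

For a saddle $K\subset\Psi$, let $\bar K$ be the antipodal square in $\Psi$. Every proper face containing $K$ has no walls. So the nonempty set $X$ of vertices colored differently from $K$ lies in $\bar K$. As $|\Psi|\ge16$, the set $X$ is the same for all saddles. Fix $x\in X$ and let $o$ be its antipode. Then every saddle contains $o$.

Extend a saddle $K$ to any three-dimensional face in $\Psi$. This face has no walls, and its three squares avoiding $o$ are not saddles. Hence $H$ agrees with an affine function on its seven vertices other than $o$. It disagrees at $o$, since $K$ is a saddle. So all three squares at $o$ in this face are saddles.

Repeating this argument shows that every square of $\Psi$ at $o$ is a saddle. Hence $X=\{x\}$. By Lemma 11, the neighbors of $o$ have value $H(o)+1$, and the vertices at distance two have value $H(o)$.

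The function $H$ is affine on every square avoiding $o$ and $x$. By induction, $H(v)=H(o)+2-d(o,v)$ for $v\notin\{o,x\}$. All edges at $x$ are walls, so a square at $x$ has values $(h,h,h,h+1)$. This contradicts Lemma 7(a). ∎

**Lemma 15.** *If there are both a wall and a saddle, $F$ is a twin star.*

*Proof.* By Lemma 14, some saddle $K$ has a junction, say in direction $e$. Let $\Phi$ be the half of $Q$ that agrees with $K$ on $e$.

Suppose that $\Phi$ contains a wall. Take a minimal face $\Psi$ with $K\subseteq\Psi\subseteq\Phi$ that contains one. As above, its vertices of the other color lie in $\bar K$. By Lemma 14, they include a saddle, which must be $\bar K$. So $\bar K$ has a junction in every direction in which an edge of $\Psi$ leaves it. Lemma 13 gives $\dim\Psi=3$. But then $K$ has a second junction, a contradiction.

Thus $\Phi$ has no walls, and symmetrically neither does $\Phi+e$. By the coloring, all edges in direction $e$ are walls. In particular, $F$ is invariant under flipping $e$.

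By Lemma 3(a), restricting ballots to $\Phi$ gives a rule for $F\cap\Phi$. It has no walls, so $F\cap\Phi$ is a twin star by Lemma 10. Moreover, $\Phi$ has no flat edge, since Lemma 7(a) would make it a wall. So $D(v)+|v|$ has constant parity on $\Phi$, and all members of $F\cap\Phi$ have sizes of the same parity. There are therefore at most two of them. Hence $F$ has form 1, or form 3 with $L=M=\{e\}$. ∎

### 3.5 The case with walls and no saddles

Assume now that there is a wall and no saddle. Call the local minima of $H$ in $Q$ *sinks*. They are local minima of $D$, so they belong to $F$.

Two edges directed away from $v$ span a square whose fourth vertex has value $H(v)-2$, by Lemma 7(a) and the absence of saddles. By induction on $H$, all maximal directed paths from $v$ end at the same sink $\tau(v)$. (This is the confluence argument of Newman [1942].)

The *cell* of a sink $c$ is $\tau^{-1}(c)$. It consists of the vertices with $H(v)=H(c)+d(v,c)$, so it contains $[v,c]$ whenever it contains $v$. The walls are exactly the edges between different cells. A shortest path from $v$ to a nearest member of $F$ is directed, so that member lies in the cell of $v$.

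Call $t\in F$ a *leaf* if it is not a sink. An edge directed away from a leaf $t$ is flat, and by Lemma 7(c) it ends at a sink. So $t=\tau(t)+e$ for some $e$, which we call the *leaf coordinate* of $t$.

**Lemma 16.** *One of the following holds.*

1. *Some square is in case (C), and no agent other than its leader wins alone on any wall.*
2. *There are exactly two cells. Whether a coalition wins on a wall for the endpoint in a given cell does not depend on the wall.*

*Proof.* Link two walls if they lie in a common square. We claim that all walls are connected by links.

Let $c$ be a sink. Its antipode is outside its cell, since otherwise the cell would be $Q$. Every shortest path from $c$ to its antipode leaves the cell exactly once, and every wall on the boundary of the cell occurs in this way. Swapping two consecutive steps of the path either keeps that wall or replaces it by a linked one. So the boundary of each cell is connected. Adjacent cells share a wall, and the claim follows.

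If some square is in case (C), the property that all pairs containing its leader win in both directions passes along links, by Lemmas 4 and 5. This gives the first alternative. Otherwise, every square containing a wall is as in Lemma 4(a) or (b). It meets exactly two cells, and its two walls have the same winning coalitions for each cell. This gives the second alternative. ∎

Say that agent $j$ *respects* a sink $c$ if she never wins alone for $v$ on a wall $vv'$ with $d(v',c)<d(v,c)$.

For any two sinks $c,c'$, there are distinct agents $j,k$ such that $j$ respects $c'$ and $k$ respects $c$. In the first alternative of Lemma 16, take two agents other than the leader. In the second, an agent respects a sink if she does not win alone for the other cell. A weak agent therefore respects both sinks. By exclusion, two different agents cannot both win in both directions, so some other agent respects at least one of them. These two agents can serve as $j$ and $k$, in a suitable order.

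**Lemma 17.** *Let $t\in F$, and let $j$ respect $\tau(t)$. Then $g(v^j,t)=t$ for every ballot $v$, provided that, if $t$ is a leaf, $v$ agrees with $t$ on its leaf coordinate.*

*Proof.* Take a counterexample with $r=d(v,t)$ minimal. By monotonicity and minimality, $g(v^j,t)=v$.

Let $v'$ be any neighbor of $v$ in $[v,t]$. It is closer than $v$ to $\tau(t)$. By monotonicity, $j$ wins for $v$ against $v'$. So this edge is not a wall, and it is directed towards $v$. If $r=1$, then $t$ is a leaf and $v=\tau(t)$, contrary to the hypothesis.

Let $r\ge2$. With true ballot $v'$, agent $j$ gets $t$ by minimality and could obtain $v$. Hence $r-1\le1+D(v)$. If $v''$ is one further step from $v'$ towards $t$, then
$$D(v'')\le r-2\le D(v)\le D(v').$$
So $v'v''$ is directed towards $v''$. This is immediate if $D(v'')<D(v')$, and follows from Lemma 7(c) otherwise. Thus $H(v'')=H(v)$, and $[v,v'']$ is a saddle, a contradiction. ∎

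**Lemma 18.** *There are no leaves. Consequently, $F$ is a Chebyshev family.*

*Proof.* Suppose there is a leaf. Walk from it along a shortest path to the antipode of its sink. The edge leaving the cell is a wall $ww'$ with $D(w)<d(w,\tau(w))$. Among all walls with this property, choose one with $D(w)$ minimal.

Put $c=\tau(w)$ and $c'=\tau(w')$, and let $t\in F$ be nearest to $w'$. The members of $F$ nearest to $w$ are leaves adjacent to $c$. As $t$ lies in another cell and $D(w')=D(w)$,
$$d(w,c)=d(w,t)=D(w)+1.\tag{2}$$

We claim that if $t=c'+e$ is a leaf, then $c$ agrees with $t$ on $e$. Otherwise $c$ and $c'$ agree on $e$. They differ in the direction of the wall $ww'$, so $e$ is another direction. Both $w$ and $w'$ agree with $t$ on $e$, so flipping $e$ moves each towards its sink. This gives a parallel wall. By Lemma 7(a), $D(w+e)=D(w)-1<d(w+e,c)$, contradicting minimality.

Choose distinct agents $j,k$ that respect $c'$ and $c$, respectively. Lemma 17 gives $f(c^j,t)=t$ and $f(t^k,c)=c$.

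Consider the outcome of $f$ at $(c^j,t^k,w,w)$. It is not a leaf $z$ in the cell of $c$, since then $f(c^j,z)=z$ by group-strategyproofness, whereas $c\triangleright z$. By (2), the agents at $w$ weakly prefer both $c$ and $t$ to the outcome. At least one of $j,k$ does not get her own ballot. She can obtain it with the help of the agents at $w$, a contradiction.

So $F$ consists of the sinks, and $\tau(v)$ is the unique member of $F$ nearest to $v$. ∎

*Proof of Theorem 2.* Lemma 1 gives sufficiency. Lemmas 10, 15, and 18 give necessity in part 1.

For part 2, suppose that $f$ is anonymous and $F$ is not a twin star. Then we are in the case of this subsection, and $|F|\ge3$. By Lemmas 16 and 18, some square is in case (C). Its leader is a block that wins alone on some edge in some direction. The union of two other blocks loses there, although it contains at least as many original agents. This contradicts anonymity and monotonicity. ∎

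## 4 Implications

Throughout this section, $n\ge8$, ballots are unrestricted, and costs are Hamming distances.

### 4.1 Committees with size bounds

**Corollary 19.** *Let $m\ge3$, and let $F$ consist of the committees with size between $\ell$ and $u$, where $0\le\ell\le u\le m$. A unanimous and strongly GSP rule exists if and only if*
$$(\ell,u)\in\{(0,m),\,(0,0),\,(m,m),\,(0,1),\,(m-1,m)\}.$$
*It can be anonymous in all these cases except $(0,m)$.*

*Proof.* The first three families are Chebyshev, and the last four have form 1. If $0<u<m$, a ballot of size $u+1$ has several nearest members of $F$. The case $0<\ell<m$ is symmetric. So no other family in the statement is Chebyshev.

If $0<\ell=u<m$, there are at least three members and no two are adjacent. If two consecutive sizes strictly between $0$ and $m$ are allowed, both parities occur at least three times. In neither case is $F$ a twin star. ∎

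For $\ell=u$, this recovers the impossibility of Caragiannis et al. [2024] for $n\ge8$. Relaxing "exactly $k$" to "at most $k$", for $1\le k<m$, helps only when $k=1$.

### 4.2 Participatory budgeting with unequal costs

Let the alternatives be projects with positive costs, each affordable by itself. Let $F$ contain all sets within the budget. Under Hamming preferences, an agent wants the projects she approves to be funded and the others to be left unfunded. Unlike Caragiannis et al. [2024], we do not require the selected set to be maximal, and we treat every cost vector.

**Corollary 20.** *For $m\ge3$, a unanimous and strongly GSP rule exists if and only if all projects are affordable together or at most one pair of projects is affordable.*

*Proof.* In the first case $F=Q$. In the second, $F$ is $\mathrm{St}(\emptyset,A)$ together with at most one pair, which is a twin star.

Otherwise, a minimal unaffordable set has at least two nearest members of $F$. Moreover, $F$ has at least three members of each parity. So it is neither a Chebyshev family nor a twin star. ∎

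### 4.3 Classification and constrained facility location

In binary classification with shared inputs [Meir, Procaccia, and Rosenschein 2012], $A$ is the set of data points, and $F$ is the set of labelings induced by the concept class. In facility location on a hypercube, $F$ is the set of allowed nodes. The objective is either the maximum distance to the ballots or their total distance with fixed positive weights. A *universally strongly GSP* mechanism is a probability distribution over strongly GSP rules.

**Corollary 21.** *Fix $F$, $n\ge8$, and one of these objectives. A universally strongly GSP mechanism with a finite approximation ratio exists if and only if $F$ is a Chebyshev family or a twin star.*

*Proof.* We follow the argument of Caragiannis et al. [2024]. The optimum is zero exactly when all agents report the same member of $F$. There are finitely many profiles. So the ratio is finite if and only if every rule in the support is unanimous, and Theorem 2 applies. ∎

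## 5 Discussion

We do not know whether Theorem 2 holds for $4\le n\le7$. The proof uses eight agents in Lemma 6, where a block is split.

The theorem fails for three agents. Let $F=\{00,11\}\times\{0,1\}^r$ with $r\ge2$, which is neither a Chebyshev family nor a twin star. Select $00$ if somebody strictly prefers it to $11$, and select $11$ otherwise. Decide the other $r$ coordinates by majority. On those coordinates, nobody can gain alone, and the gains of any two agents sum to at most zero. This rules out all manipulations except a change from $00$ to $11$. That change needs an agent who must recover a loss of 2 on the majority coordinates. She needs a partner, and each partner loses there at least as much as she gains. A partner can recover at most 2, so nobody in the coalition gains strictly.

Our theorem describes the possible ranges of strongly GSP rules, but does not list all rules with a given range. It also relies on unrestricted ballots. If only feasible ballots are allowed, a dictatorship works for every family. Intermediate ballot domains, and randomized rules that are strongly GSP only in expectation, are not covered by our argument.
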